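\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{fact}{Fact}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\al}{\mathord{\Box}}
\newcommand{\ev}{\mathord{\Diamond}}
\newcommand{\nx}{\mathord{\circ}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\eu}{\mathord{\uparrow}}
\newcommand{\ed}{\mathord{\downarrow}}
\newcommand{\ea}{\mathord{\updownarrow}}
\newcommand{\cus}[1]{\mathopen{\ll}#1\mathclose{\gg}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\LTL}{\mathrm{LTL}}

\title{Expressively Complete Rules for Closure Under Stuttering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}
{\em Requirements often mention events, and the direct way to state an
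event in linear-time temporal logic (LTL) uses the ``next'' operator.
Many verification techniques, however, need formulas that ignore
repeated states. P\u{a}un and Chechik showed that certain uses of
``next'' are safe when guarded by an edge, that is, by a change in the
value of a formula.

This paper generalizes their rule and proves a converse that loses no
nesting depth. Every stutter-invariant LTL formula with $d$ nested
``until'' and ``eventually'' operators is equivalent to a formula of
depth at most $d$ built by the new rule and boolean connectives, with
quadratically many distinct subformulas. With one further rule, the
same holds for each fixed order of stuttering. It follows that a
stutter-invariant formula of depth $d$ has a ``next''-free equivalent
of depth at most $2d$, however many ``next'' operators it contains.
This bound is exact.

P\u{a}un and Chechik define closure by repeating one state at a time,
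which is weaker than stutter invariance. We characterize this notion
too: a formula has it exactly when it is equivalent to a boolean
combination of edge formulas and formulas $\al\ev G$. This costs at
most one level of depth, and for $d=2$ that level can be necessary.}

\section{Introduction}

Model checkers save a great deal of work by ignoring steps that change
nothing observable. They may do so only when the property being
checked ignores such steps as well. Deciding whether an LTL formula is
stutter-invariant is PSPACE-complete~\cite{pww}, so specifiers rely on
rules of syntax. The simplest rule forbids the ``next'' operator
$\nx$, at the price of making events awkward to state.

P\u{a}un and Chechik~\cite{pc} proposed a more liberal rule. Write
$\cus{F}$ if repeating a state never changes the value of $F$. Their
main theorem is
\begin{equation}\label{eq:pc1}
 \cus{A}\land\cus{B}\;\Rightarrow\;
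 \cus{\ev(\lnot A\land\nx A\land\nx B)}.
\end{equation}
This is a sufficient condition. It does not say which properties such
rules can reach, or at what cost.

Three known results address the first question. Stutter-invariant LTL
properties can be written without $\nx$~\cite{pw}. This extends to
higher orders of stuttering~\cite{ks}. Stutter-invariant properties
that need no ``until'' can be written in a logic of
actions~\cite{kaminski}. Two gaps remain. First, the translations that
remove $\nx$ pay for it with ``until'': for a formula of depth $d$ with
$K$ nested $\nx$ operators, they give the depth bound $d+K$. Second,
these results allow infinitely many states to be repeated at once.
They do not characterize the condition $\cus{F}$ in~(\ref{eq:pc1}),
which holds for strictly more formulas.

We close both gaps. Theorem~\ref{thm:rule} extends~(\ref{eq:pc1}) to a
general edge rule at every order of stuttering.
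Theorem~\ref{thm:complete} shows that the resulting edge formulas
express every invariant LTL property with no increase in depth.
Theorem~\ref{thm:finite} shows that boolean combinations of edge
formulas and formulas $\al\ev G$ express exactly the LTL properties
with $\cus{F}$. Theorem~\ref{thm:cost} finds the exact worst-case
depth of a ``next''-free equivalent of an invariant formula:
$d+\min(d,K)$. Throughout, completeness is meant up to logical
equivalence.

Section~\ref{bg} fixes the notation. Section~\ref{edges} treats
invariance, and Section~\ref{finite} treats closure under single
repetitions. Section~\ref{props} compares the new rule with the
original ones and shows that the extra level in
Theorem~\ref{thm:finite} can be needed. Section~\ref{cost} computes
the cost of giving up edges. Sections~\ref{discussion}
and~\ref{conclusion} discuss related work and conclude.

\section{Background}\label{bg}

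A \emph{state} assigns truth values to a finite set $V$ of variables,
those of the formulas under discussion. For an infinite sequence of
states $s=s_0s_1\cdots$, we write $s[i]$ for the suffix
$s_is_{i+1}\cdots$. Juxtaposition is concatenation, and $a^t$ is $t$
copies of the state $a$. A \emph{block} is a maximal interval of equal
states.

Formulas are built from variables and $\top$ by boolean connectives,
$\nx$, $\ev$ and $\U$, and $\al A$ abbreviates $\lnot\ev\lnot A$. We
write $F(s)$ for the truth value of $F$ on $s$. Thus
$(\nx A)(s)=A(s[1])$, and $(A\U B)(s)$ holds if there is a
\emph{witness} $i\ge0$ with $B(s[i])$ and with $A(s[j])$ for all $j<i$.
The formula $\ev B$ has the meaning of $\top\U B$, and proofs treat it
as that special case.

The \emph{depth} of a formula is the largest number of $\ev$ and $\U$
operators on a branch of its syntax tree. Its \emph{rank} counts only
$\U$, as in the until hierarchy~\cite{tw}, and its \emph{next depth}
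counts only $\nx$. Its length is $|F|$.

The edges of~\cite{pc} are $\eu A=\lnot A\land\nx A$,
$\ed A=A\land\nx\lnot A$ and $\ea A=\eu A\lor\ed A$.
Besides~(\ref{eq:pc1}), that paper gives a rule for ``until'' (its
Property~3): if the six operands are closed under stuttering, so is
\begin{equation}\label{eq:pc2}
 (\lnot\eu A\lor\nx B\lor C)\U(\eu D\land\nx E\land E').
\end{equation}

We need to distinguish two notions of closure.

\begin{definition}
Let $n\ge0$. A formula $F$ is \emph{$n$-closed}, written $\cus{F}_n$,
if $F(xa^{n+1}t)=F(xa^{n+2}t)$ for all finite sequences $x$, states
$a$ and infinite sequences $t$.

Write $s\sim_n s'$ if $s'$ arises from $s$ by changing the lengths of
any set of finite blocks, each of them longer than $n$ both before and
after the change. A formula $F$ is \emph{$n$-invariant} if
$s\sim_n s'$ implies $F(s)=F(s')$.
\end{definition}

We call $n$ the \emph{order}. Being $0$-closed is Definition~1
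of~\cite{pc}. Being $0$-invariant is stutter invariance in the sense
of~\cite{pw}, and $\sim_n$ is the $n$-stutter equivalence of~\cite{ks}.
Boolean connectives preserve both notions, and each notion at order
$n$ implies itself at all higher orders. Invariance implies closure.
The converse fails: $\al\ev(p\land\nx p)$ is $0$-closed, but doubling
every state of an alternating sequence changes its value.

We use one published result in the proofs.

\begin{fact}[Ku\v{c}era and Strej\v{c}ek~\cite{ks}]\label{fact}
A formula of next depth at most $k$ is $k$-invariant.
\end{fact}

\section{Invariance and Edges}\label{edges}

Rule~(\ref{eq:pc1}) works because no closed formula changes its value
at a repeated state. We can therefore say anything about a step at
which some closed formula does change, provided that the other steps
are passed over. A \emph{step formula} over a set of formulas is a
boolean combination of formulas $Z$ and $\nx Z$ with $Z$ in the set.

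\begin{theorem}\label{thm:rule}
Let $A_1,\dots,A_r$ and $C$ be $n$-closed, let $\alpha$ and $\beta$ be
step formulas over $n$-closed formulas, and let
$\gamma=\ea A_1\lor\dots\lor\ea A_r$. Then
\begin{equation}\label{eq:rule}
 (\gamma\Rightarrow\alpha)\U\bigl(C\lor(\gamma\land\beta)\bigr)
 \qquad\text{and}\qquad
 \ev\bigl(C\lor(\gamma\land\beta)\bigr)
\end{equation}
are $n$-closed. The same holds with ``$n$-invariant'' throughout.
\end{theorem}

\begin{pf}
The second formula is the case $\alpha=\top$ of the first, which we
call $H$. Let $s=xa^{n+1}t$ and $s'=xa^{n+2}t$. For $n$-closed $Z$,
the sequence of values $Z(s'[i])$ is the sequence of values $Z(s[i])$
with entry $|x|$ repeated. So the operands of $H$ take the same values
along $s'$ as along $s$, except for one inserted position. There
$\gamma$ is false. Hence the left operand is true, and the right
operand equals $C$, which has the same value at the following
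position. The insertion does not change the value of $H$.

Now let the ingredients be $n$-invariant. Suppose that $s\sim_n s'$
and that $H$ holds on $s$ with witness $i$. If $s$ is eventually
constant, only finitely many blocks change, and the first part
applies. Otherwise choose a block boundary after position $i+1$. Let
$s''$ have the blocks of $s$ before this boundary and the
corresponding blocks of $s'$ after it. Then $s''[j]\sim_n s[j]$ for
$j\le i+1$, so $i$ is a witness in $s''$. Since $s''$ and $s'$ differ
in finitely many blocks, the first part gives $H(s')$.
\end{pf}

Rule~(\ref{eq:pc1}) is the case $n=0$, $\gamma=\ea A$, $C=\bot$,
$\beta=\lnot A\land\nx B$. For~(\ref{eq:pc2}), take
$\gamma=\ea A\lor\ea D$, let $\alpha$ and $\beta$ be its two operands,
and use $\bot$ for the unguarded disjunct.

One fixed guard will be enough. The formula
\[
 \chi_n=\bigvee_{0\le j<n}\;\bigvee_{p\in V}\ea(\nx^j p)
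\]
says that the first block has length at most $n$. In particular,
$\chi_0=\bot$.

\begin{definition}
The set $\Ed_n$ of \emph{edge formulas of order $n$} is the least set
that contains $\top$ and the variables and is closed under
\begin{enumerate}
\item boolean connectives;
\item forming~(\ref{eq:rule}) with $\gamma=\chi_{n+1}$, with
  $C\in\Ed_n$, and with step formulas $\alpha,\beta$ over $\Ed_n$;
\item forming $\chi_n\land\nx Z$ with $Z\in\Ed_n$, if $n\ge1$.
\end{enumerate}
\end{definition}

Every formula of $\Ed_n$ is $n$-invariant. Indeed, $\sim_n$ preserves
the first $n+1$ states, so $\nx^jp$ is $n$-invariant for $j\le n$, and
Theorem~\ref{thm:rule} covers clause~2. For clause~3, $\chi_n$ is
$n$-invariant. When it holds, the first block cannot change, so
$s\sim_n s'$ implies $s[1]\sim_n s'[1]$.

For the converse, we evaluate a formula on one representative of each
$\sim_n$-class. Peled and Wilke~\cite{pw} take the representative with
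the shortest blocks. On it, $\nx^K$ looks $K$ blocks ahead, which is
expensive to imitate. We instead stretch the long blocks until no
chain of $\nx$ operators can cross one. Everything that happens inside
a stretched block can then be described by a single step formula.

\begin{lemma}\label{lem:stretch}
Let $N>n$, and let $\rho(s)$ arise from $s$ by giving length $N$ to
every finite block longer than $n$. For every $F$ of next depth less
than $N$ there is $\widehat F\in\Ed_n$ such that
\[
 \widehat F(s)=F(\rho(s))\quad\text{for all }s.
\]
Its depth and rank are at most those of $F$, and it has
$O(N(|F|+|V|))$ distinct subformulas.
\end{lemma}

\begin{pf}
Put $e=N-n$. Let $w(s)$ be $1$, $e$ or $0$ according as the first
block of $s$ has length at most $n$, exactly $n+1$, or more than
$n+1$. These cases are described by $\chi_n$, by
$\chi_{n+1}\land\lnot\chi_n$, and by $\lnot\chi_{n+1}$. In each of
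them,
\begin{equation}\label{eq:rho}
 \rho(s)=s_0^{\,w(s)}\,\rho(s[1]).
\end{equation}
With $\ell_i=\sum_{j<i}w(s[j])$, it follows that
$\rho(s)[\ell_i]=\rho(s[i])$. We call the positions
$\ell_i,\dots,\ell_{i+1}-1$ of $\rho(s)$ its $i$th \emph{piece}. A
piece may be empty.

By induction on the subformulas $G$ of $F$, we construct $\widehat G$
together with step formulas $G_0,\dots,G_e$ over $\Ed_n$ such that
\begin{equation}\label{eq:step}
 G_t(s)=G\bigl(s_0^{\,t}\,\rho(s[1])\bigr).
\end{equation}
Once $\widehat G$ is known, put $G_0=\nx\widehat G$. For $t\ge1$, let
the subscript commute with boolean connectives and put
\[
 p_t=p,\qquad (\nx A)_t=A_{t-1},\qquad
 (A\U B)_t=B_t\lor\bigl(A_t\land(A\U B)_{t-1}\bigr).
\]
These are the usual expansion laws, so~(\ref{eq:step}) holds. It
remains to construct $\widehat G$ from the formulas attached to the
proper subformulas of $G$.

\emph{Variables and boolean connectives.} Put $\widehat p=p$, and let
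the hat commute with the connectives. This is correct because $\rho$
keeps the first state.

\emph{Next.} Put
\[
 \widehat{\nx A}=(\chi_n\land\nx\widehat A)\lor
                 (\lnot\chi_n\land\widehat A),
\]
which we read as $\widehat A$ when $n=0$. For $n\ge1$, the formula
$\chi_n$ is available in $\Ed_n$ as $\chi_n\land\nx\top$. If $\chi_n$
holds, correctness follows from~(\ref{eq:rho}). Otherwise $\rho(s)$
begins with at least $N$ equal states. The next depth of $A$ is at
most $N-2$, so by Fact~\ref{fact}, deleting the first of these states
does not change the value of $A$.

\emph{Until.} Put $\alpha_0=\top$ and $\beta_0=\bot$, and for
$1\le t\le e$ put
\[
 \alpha_t=A_t\land\alpha_{t-1},\qquad
 \beta_t=B_t\lor(A_t\land\beta_{t-1}).
\]
Let $\alpha=(\chi_n\land\alpha_1)\lor(\lnot\chi_n\land\alpha_e)$, and
define $\beta$ in the same way. Put
\[
 \widehat{A\U B}=(\chi_{n+1}\Rightarrow\alpha)\U
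   \bigl(\widehat B\lor(\chi_{n+1}\land\beta)\bigr).
\]
For $\ev B$ the left operand is true, and we use the $\ev$ form
of~(\ref{eq:rule}). At position $i$ of $s$:
\begin{itemize}
\item $\chi_{n+1}\Rightarrow\alpha$ says that $A$ holds throughout the
  $i$th piece of $\rho(s)$;
\item $\chi_{n+1}\land\beta$ says that $B$ holds at some position of
  that piece and $A$ holds at all its earlier positions;
\item $\widehat B$ says that $B$ holds at position $\ell_i$ of
  $\rho(s)$.
\end{itemize}
So a witness for $\widehat{A\U B}$ in $s$ gives a witness for $A\U B$
in $\rho(s)$. Conversely, let $j$ be a witness in $\rho(s)$. If $j$
lies in the $i$th piece, then $i$ is a witness in $s$. If $j$ lies in
no piece, then only finitely many pieces are nonempty, so some $s[i]$
is constant. For this $i$ we have $\ell_i\le j$ and
$\rho(s)[\ell_i]=\rho(s)[j]$. Thus $\widehat B$ holds at $i$, and $i$
is a witness in $s$.

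Only the last case introduces $\ev$ or $\U$. It places one operator,
of the same kind as the original, above formulas attached to $A$ and
$B$. By induction, $\widehat G$ and all $G_t$ have depth and rank at
most those of $G$. Each $G$ contributes $O(e)$ new subformulas, and
the guards contribute $O(N|V|)$ in total.
\end{pf}

We can now state the converse of Theorem~\ref{thm:rule}.

\begin{theorem}\label{thm:complete}
For every $n\ge0$, an LTL formula $F$ is $n$-invariant if and only if
it is equivalent to a formula of $\Ed_n$. That formula can be chosen
with depth and rank at most those of $F$, and with $O(|F|(|F|+n))$
distinct subformulas.
\end{theorem}

\begin{pf}
We have seen that the formulas of $\Ed_n$ are $n$-invariant.
Conversely, let $F$ be $n$-invariant with next depth $K$, and apply
Lemma~\ref{lem:stretch} with $N=\max(K,n)+1$. Since
$s\sim_n\rho(s)$, we have $\widehat F(s)=F(\rho(s))=F(s)$.
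\end{pf}

\section{Closure Under Single Repetitions}\label{finite}

If $F$ is only $n$-closed, we may stretch any finite part of a
sequence, but the value of $F$ can change in the limit. One source of
such formulas is clear: $\al\ev G$ is $n$-closed for every $G$,
because a single repetition leaves a suffix intact. We show that in
LTL there is no other source.

\begin{theorem}\label{thm:finite}
Let $n\ge0$ and $d\ge1$, and let $F$ be an LTL formula of depth at
most $d$. Then $\cus{F}_n$ holds if and only if $F$ is equivalent to a
boolean combination of
\begin{itemize}
\item formulas of $\Ed_n$ of depth at most $d$, and
\item formulas $\al\ev G$, where $G$ has depth at most $d-1$.
\end{itemize}
The combination can be chosen with rank at most that of $F$.
\end{theorem}

At depth $0$ a formula depends on a bounded prefix only, so closure
and invariance coincide and Theorem~\ref{thm:complete} applies.

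The proof uses types. Let $\Phi$ be a finite set of formulas closed
under subformulas. The \emph{type} $\tau(t)$ of a sequence $t$ records
$G(t)$ for every $G\in\Phi$. For each state $a$, the expansion laws
define a map $\delta_a$ on truth assignments to $\Phi$. The assignment
$\lambda'=\delta_a(\lambda)$ takes its variables from $a$, respects
the boolean connectives, and satisfies
\[
 \lambda'(\nx A)=\lambda(A),\qquad
 \lambda'(A\U B)=\lambda'(B)\lor
     \bigl(\lambda'(A)\land\lambda(A\U B)\bigr).
\]
Composing these maps gives, for each finite $x$, a map $\delta_x$ with
$\tau(xt)=\delta_x(\tau(t))$.

Call a formula $P$ \emph{prefix-independent} if $P(xt)=P(t)$ for all
$x$ and $t$. Such a formula is equivalent to $\al\ev P$. The next
lemma reaches this form without adding depth.

\begin{lemma}\label{lem:tail}
Let $d\ge1$. A prefix-independent formula $P$ of depth at most $d+1$
is equivalent to a boolean combination of formulas $\al\ev G$, where
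$G$ has depth at most $d-1$ and rank at most that of $P$.
\end{lemma}

\begin{pf}
Push every $\nx$ in $P$ down to the variables. This changes neither
depth nor rank. The \emph{$k$-type} of a sequence is its type over the
subformulas of $P$ of depth at most $k$. The value of $A\U B$ is
decided at the first position satisfying $B\lor\lnot A$, and is false
if there is none. This gives the following observation.
\begin{quote}
$(*)$ If two sequences have the same $k$-types at their first $\ell$
positions, and neither shows a new $k$-type later, then they have the
same $(k+1)$-type.
\end{quote}
Each $(d-1)$-type is described by a conjunction of subformulas and
their negations. It therefore suffices to prove $P(s)=P(s')$ whenever
the same set $R$ of $(d-1)$-types occurs infinitely often in $s$ and
in $s'$.

By passing to suffixes, we may assume that $s$ and $s'$ have the same
$(d-1)$-type $q$, and that every $d$-type occurring in either sequence
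occurs infinitely often in it. Let $r$ and $r'$ be the $d$-types of
$s$ and $s'$. Choose a prefix $x$ of $s$ whose positions show all the
$d$-types occurring in $s$, and which is followed by a suffix of
$d$-type $r$. Choose a prefix $y$ of $s'$ in the same way, using $r'$.

Call $t$ \emph{good} if its $(d-1)$-type is $q$ and all its suffixes
have $(d-1)$-types in $R$. Both $s$ and $s'$ are good. If $t$ is good,
then $xt$ has the same $(d-1)$-types along $x$ as $s$ has, and these
are exactly the members of $R$. So $xt$ is good, and by $(*)$ it has
$d$-type $r$. Likewise $yt$ is good and has $d$-type $r'$.

Compare $xxyyx\,s$ with $xxyyx\,s'$. The $d$-types along a factor
depend only on that factor and on the $d$-type of what follows it. In
both sequences, the first four factors give the pairs
\[
 (x,r),\quad(x,r'),\quad(y,r'),\quad(y,r).
\]
The fifth factor repeats one of the first two pairs. All $d$-types
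along $s$ occur in $(x,r)$, and all those along $s'$ occur in
$(y,r')$. By $(*)$, the two sequences agree on $P$. Prefix
independence gives $P(s)=P(s')$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:finite}]
Every combination of the stated kind is $n$-closed. For the converse,
assume $\cus{F}_n$. Let $\Phi$ be the set of subformulas of $F$. Choose
$N$ larger than $n$ and than the next depth of $F$, and use $\rho$,
$w$ and $\ell_i$ from Lemma~\ref{lem:stretch}. For all finite $x$,
\begin{equation}\label{eq:one}
 F(xs)=F\bigl(x\,s_0^{\,w(s)}\,s[1]\bigr),
\end{equation}
because when $w(s)\ne1$, the first block of $s$ is longer than $n$
both before and after the change.

\emph{Step 1: weak variants.} Let $W$ be a set of $\U$- and
$\ev$-subformulas of $F$. Define $G^W$ recursively by making the
members of $W$ weak and keeping all other operators. That is,
$A\U B\in W$ becomes $(A^W\U B^W)\lor\al A^W$, and $\ev B\in W$
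becomes $\top$. Depth, rank and next depth do not increase. Let
$\tau^W(t)$ assign the value $G^W(t)$ to each $G\in\Phi$. The weak
operators obey the same expansion laws, so
$\tau^W(xt)=\delta_x(\tau^W(t))$.

Conversely, suppose that assignments $\lambda_0,\lambda_1,\dots$
satisfy $\lambda_k=\delta_{t_k}(\lambda_{k+1})$ for all $k$. We claim
that there is a $W$ with $\lambda_k=\tau^W(t[k])$ for all $k$. Choose
$W$ from the inner subformulas outwards. Only the case $A\U B$ needs
an argument. Its values satisfy $z_k=b_k\lor(a_k\land z_{k+1})$, where
$a_k$ and $b_k$ are the values of $A^W$ and $B^W$ on $t[k]$. If
$b_k\lor\lnot a_k$ holds infinitely often, this recurrence has one
solution. Otherwise $z_k$ is eventually constant, and the constant
determines the solution. The value false gives the ordinary operator,
and true gives the weak one. This proves the claim.

\emph{Step 2: testing a variant.} Let $T_W(s)$ be the statement
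\[
 F(xs)=F^W(x\,\rho(s))\quad\text{for all finite }x.
\]
The two sides are the $F$-entries of $\delta_x(\tau(s))$ and
$\delta_x(\tau^W(\rho(s)))$. Hence $T_W(s)$ depends only on $\tau(s)$
and $\tau^W(\rho(s))$. By Lemma~\ref{lem:stretch}, $T_W$ is expressed
by a boolean combination of the formulas $G$ and $\widehat{G^W}$ for
$G\in\Phi$. Its depth and rank are at most those of $F$.

If $T_W(s[1])$ holds, then~(\ref{eq:one}) and~(\ref{eq:rho}) give
\[
 F(xs)=F\bigl(x\,s_0^{\,w(s)}s[1]\bigr)
      =F^W\bigl(x\,s_0^{\,w(s)}\rho(s[1])\bigr)=F^W(x\,\rho(s)),
\]
so $T_W(s)$ holds. Therefore $\al T_W$ is prefix-independent.

\emph{Step 3: some variant passes the test.} We show that every $s$
satisfies $\al T_W$ for some $W$. If $s$ is eventually constant, then
$\rho$ changes finitely many blocks of each suffix, and $W=\emptyset$
works.

Otherwise $\ell_i\to\infty$. Let $h_i$ consist of the first $\ell_i$
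states of $\rho(s)$ followed by $s[i]$. There are finitely many types,
so a diagonal argument gives an infinite set $I$ such that, for every
$k$, the type $\tau(h_i[k])$ has the same value $\lambda_k$ for all
large $i\in I$. For large $i$, state $k$ of $h_i$ is $\rho(s)_k$. Thus
$\lambda_k=\delta_{\rho(s)_k}(\lambda_{k+1})$, and Step~1 gives a $W$
with $\lambda_k=\tau^W(\rho(s)[k])$ for all $k$.

Fix $j$ and $x$. For $i\ge j$, applying~(\ref{eq:one}) $i-j$ times
gives $F(x\,s[j])=F(x\,h_i[\ell_j])$. For large $i\in I$, the
right-hand side is the $F$-entry of $\delta_x(\lambda_{\ell_j})$,
which is $F^W(x\,\rho(s[j]))$. Hence $T_W(s[j])$ holds for every $j$.

\emph{Step 4: the combination.} Taking $x$ empty shows that $T_W$
implies $F\Leftrightarrow\widehat{F^W}$. With Step~3, we obtain
\[
 F\;\equiv\;\bigvee_W\bigl(\al T_W\land\widehat{F^W}\bigr).
\]
Each $\al T_W$ is prefix-independent and has depth at most $d+1$.
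Lemma~\ref{lem:tail} puts it in the required form.
\end{pf}

The theorem depends on the property being expressible in LTL. Consider
the $\omega$-regular property ``infinitely many even-numbered blocks
of $a$ have length at least two''. Single repetitions do not affect
it. Yet it separates $(aabab)^\omega$ from $ab(aabab)^\omega$, and
these sequences are $\sim_0$-equivalent and share a suffix.

\section{Properties}\label{props}

In this section $n=0$. We first show that, if size is ignored, the
original rules can replace Theorem~\ref{thm:rule} in
Theorems~\ref{thm:complete} and~\ref{thm:finite}.

\begin{prop}\label{prop:original}
Every formula of $\Ed_0$ is equivalent to one of no greater depth or
rank that is built from variables by boolean connectives and the
forms~(\ref{eq:pc1}) and~(\ref{eq:pc2}). For rank $0$, the
form~(\ref{eq:pc2}) is not needed.
\end{prop}

\begin{pf}
We use induction. With $\lambda=(\chi_1\Rightarrow\alpha)$,
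considering the first witness shows that
\[
 \lambda\U\bigl(C\lor(\chi_1\land\beta)\bigr)\;\equiv\;
 C\lor\Bigl(\lambda\U
   \bigl((\eu C\land\lambda)\lor(\chi_1\land\beta)\bigr)\Bigr).
\]
The guard $\chi_1$ is the disjunction of $\eu L$ over all literals
$L$. By conjunctive normal form, $\lambda$ is a conjunction of clauses
$\lnot\eu L\lor\nx B\lor C'$. By disjunctive normal form, the new
right operand is a disjunction of terms $\eu D\land\nx E\land E'$.
Since $\U$ distributes over disjunction on the right and conjunction
on the left, we obtain a boolean combination of $C$ and
formulas~(\ref{eq:pc2}). The $\ev$ form is handled in the same way
with $\lambda=\top$, followed by
\[
 \ev(\eu D\land\nx E\land E')\equiv
 \ev\bigl(\eu(D\lor\lnot E')\land\nx(D\land E)\bigr).
\]
None of these steps increases depth or rank.
\end{pf}

The normal forms can be exponentially large. The next property shows
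that the original rules cannot preserve both depth and polynomial
size, whereas the new rule does so by Theorem~\ref{thm:complete}.
Consider the requirement
\begin{quote}
\emph{At some rising edge of the clock, no data line changes.}
\end{quote}
For $k$ data lines it is
$F_k=\ev\bigl(\eu c\land\bigwedge_{i=1}^{k}(p_i\Leftrightarrow\nx p_i)\bigr)$,
which is certified by one application of Theorem~\ref{thm:rule}.

\begin{prop}\label{prop:size}
Let $k\ge1$. Suppose that $F_k$ is equivalent to a boolean combination
of variables and temporal formulas of the forms~(\ref{eq:pc1}),
(\ref{eq:pc2}), $\ev B$ and $A\U B$, all with propositional operands.
Then at least $2^k$ distinct such temporal formulas occur.
\end{prop}

\begin{pf}
Write states as $(c,v)$ with $v\in\{0,1\}^k$. Call the transitions
$(0,v)\to(1,v)$ \emph{special} and all others \emph{ordinary}. The
ordinary transitions form a strongly connected graph. Let $s$ be an
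infinite path in this graph with a prefix $z$ that uses all of them.
Let $s^v$ begin with $z$, use $(0,v)\to(1,v)$ once, and otherwise use
ordinary transitions. Then $F_k$ is false on $s$ and true on each
$s^v$.

Each temporal formula in the combination is equivalent to
$\lambda\U\mu$, where $\lambda$ depends on one transition and
$\mu=E'\land\nx E$ with $E$ and $E'$ propositional. If an ordinary
transition satisfies $\mu\lor\lnot\lambda$, the formula is decided
within $z$ and separates no $s^v$ from $s$. Otherwise it is false on
$s$, and it is true on $s^v$ only if $(0,v)\to(1,v)$ satisfies $\mu$.
This cannot happen for two values $v\ne v'$, since the ordinary
transition $(0,v)\to(1,v')$ would then satisfy $\mu$. So each temporal
formula separates at most one $s^v$ from $s$, and the variables
separate none.
\end{pf}

Theorem~\ref{thm:finite} produces a formula of depth up to $d+1$. The
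last property shows that this cannot in general be lowered to $d$.

\begin{prop}\label{prop:level}
There is a $0$-closed formula of depth $2$ that is not equivalent to
any boolean combination of $0$-invariant formulas and formulas
$\al\ev G$ with $G$ of depth $0$.
\end{prop}

\begin{pf}
Take six satisfiable, exclusive and exhaustive propositional
conditions $a,b,c_0,c_1,e_0,e_1$, and fix a state for each. Call all
but $a$ \emph{markers}. Let
\[
 J=\bigwedge_{f\in\{c,e\}}\;\bigwedge_{i\in\{0,1\}}
   \al\bigl(\ed f_i\Rightarrow\nx(\lnot f_i\U f_{1-i})\bigr).
\]
This formula makes the $c$-markers alternate, and likewise the
$e$-markers. It is $0$-invariant by Theorem~\ref{thm:rule}. Let
$\varphi$ be the formula of depth $0$ which says: if the current state
is a marker, it is followed by $a^i\,y\,a^j\,z$, where $y$ and $z$ are
markers, $i,j\in\{1,2\}$, and $i=j$ exactly when $y=b$. With $\oplus$
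for exclusive or, put
\[
 M=\nx\nx a\oplus\nx(\lnot c_0\U c_1)\oplus\nx(\lnot e_0\U e_1),
 \qquad
 F=J\land\ev(\lnot a\land M\land\al\varphi).
\]
The depth of $F$ is $2$.

Suppose that $J$ holds and that $\al\varphi$ holds at some marker.
Move to the following marker $y$. If $y=b$, no summand of $M$ changes.
Otherwise the first summand changes, and so does exactly one of the
other two. Thus $M$ keeps its value at all later markers, of which
there are infinitely many. Hence
$F\equiv J\land\al\ev(\lnot a\land M\land\al\varphi)$, and $F$ is
$0$-closed.

Given a combination as in the statement, choose $k$ larger than the
next depth of each of its formulas $G$. Repeat the list
\[
 c_0\,c_1\,e_0\,c_0\,c_1\,e_1\;e_0\,e_1\,c_0\,e_0\,e_1\,c_1
\]
forever, and insert $b^k$ after each entry. There are exactly two ways
to insert $a$ or $aa$ after every marker so that $\al\varphi$ holds.
The resulting sequences $s$ and $s'$ are periodic, are
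$\sim_0$-equivalent, and satisfy $J$. They give opposite values to $M$
at the markers, so exactly one of them satisfies $F$.

Each of $c_0,c_1,e_0,e_1$ occurs at both an even and an odd place in
the list. So in each sequence it is followed sometimes by one $a$ and
sometimes by two. The marker and this choice determine the whole
stretch strictly between the neighbouring markers other than $b$.
Every factor of length $k$ occurs inside such a stretch. Hence $s$ and
$s'$ have the same factors of length $k$, each occurring infinitely
often. They therefore agree on the given combination, which cannot be
equivalent to $F$.
\end{pf}

\section{Edges and ``Next''-Free Formulas}\label{cost}

Some tools accept no $\nx$ at all, and edges must then be simulated by
``until''. An edge formula of order $0$ uses at most one $\nx$ per
level. Theorem~\ref{thm:complete} therefore bounds the cost of the
simulation independently of the original next depth. At higher orders
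there is no such bound. Let $\LTL(d,k)$ be the class of properties
that have a formula of depth at most $d$ and next depth at most $k$.

\begin{theorem}\label{thm:cost}
Let $d\ge1$ and $K\ge n\ge0$. Put $m=\min(d,K)$ if $n=0$, and $m=K$ if
$n\ge1$.
\begin{enumerate}
\item Every $n$-invariant property in $\LTL(d,K)$ lies in
  $\LTL(d+m-k,\,k)$ for all $k$ with $n\le k\le m$.
\item Some $n$-invariant property in $\LTL(d,K)$, over one variable,
  lies in no class $\LTL(d',k)$ with $d'+k<d+m$.
\end{enumerate}
In particular, every $0$-invariant formula of depth $d$ has a
``next''-free equivalent of depth at most $2d$, and $2d$ is the best
possible bound.
\end{theorem}

\begin{pf}
(1) A formula of $\Ed_0$ has next depth at most its depth. By
Theorem~\ref{thm:complete} when $n=0$ and $K>d$, and trivially
otherwise, the property lies in $\LTL(d,m)$.

We now lower the next depth from $k+1$ to $k\ge n$ at the cost of one
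level, by the method of~\cite{pw,ks}. Push every $\nx$ down to the
variables. For a list $v$ of $k+1$ states, let $I_v$ be the formula of
depth $0$ and next depth $k$ saying that the sequence begins with $v$.
Replace each $\nx^{k+1}p$ by
\[
 \bigvee_v\Bigl(I_v\land\bigl((I_v\U(\lnot I_v\land\nx^kp))
       \lor(\al I_v\land\nx^kp)\bigr)\Bigr).
\]
Suppose that all finite blocks have length at most $k+1$. Then $I_v$
holds at two consecutive positions only on a constant suffix, so the
replacement is correct at every position. Every sequence is
$\sim_k$-equivalent to one of this kind. The old formula is
$k$-invariant because $k\ge n$, and the new one is $k$-invariant by
Fact~\ref{fact}. Hence they are equivalent.

(2) Write states as the value $0$ or $1$ of $p$. Let $u_0=0^\omega$
and $u_j=(j\bmod2)\,u_{j-1}$. We claim that a formula $G$ of depth at
most $d'$ and next depth at most $k$ satisfies
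\begin{equation}\label{eq:period}
 G(u_j)=G(u_{j+2})\quad\text{for all }j\ge d'+k.
\end{equation}
We use induction on $G$. Variables and boolean connectives are
immediate, and $(\nx A)(u_j)=A(u_{j-1})$ for $j\ge1$. For $G=A\U B$,
put $g_i(z)=B(u_i)\lor(A(u_i)\land z)$. By induction, the compositions
$g_jg_{j-1}$ and $g_{j+2}g_{j+1}$ are the same map $f$. It is a
monotone map on two truth values, so $f(f(z))=f(z)$. Since $G(u_j)$ is
a value of $f$ and $G(u_{j+2})=f(G(u_j))$, the claim follows.

It now suffices to find an $n$-invariant formula in $\LTL(d,K)$ that
holds on $u_i$ exactly when $i\ge d+m$. Such a formula separates
$u_{d+m-1}$ from $u_{d+m+1}$, which~(\ref{eq:period}) forbids when
$d'+k<d+m$. Let $L_j$ be $p$ for odd $j$ and $\lnot p$ for even $j$.

For $n=0$, let $S_j$ say that $L_j,L_{j-1},\dots,L_1$ occur in this
order, with $S_0=\top$. This property is $0$-invariant and holds on
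$u_i$ exactly when $i\ge j$. We have
\[
 S_j\equiv\ev(L_j\land S_{j-1}),\qquad
 S_j\equiv\ev(\eu L_{j-1}\land\nx S_{j-2})\quad(j\ge2).
\]
Using the second equivalence $m$ times and the first $d-m$ times puts
$S_{d+m}$ in $\LTL(d,m)$.

For $n\ge1$, put
\[
 S'_{K+1}=\ev(L_{K+1}\land\nx L_K\land\dots\land\nx^KL_1),\qquad
 S'_j=\ev(L_j\land S'_{j-1})\quad(j>K+1).
\]
Again $S'_j$ holds on $u_i$ exactly when $i\ge j$. The innermost
conjunction fixes the first state and says that the first $K$ blocks
have length one, so it is $1$-invariant. By Theorem~\ref{thm:rule},
$S'_{K+d}$ is $1$-invariant and hence $n$-invariant. It lies in
$\LTL(d,K)$.
\end{pf}

For $n=0$ and $m=d$, the hard example consists of $d$ nested
applications of~(\ref{eq:pc1}). So the original edge rule already
achieves the largest saving in depth that any use of $\nx$ can achieve
for a $0$-invariant property.

\section{Discussion and Related Work}\label{discussion}

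The edge notation and the rules~(\ref{eq:pc1}) and~(\ref{eq:pc2}) are
due to P\u{a}un and Chechik~\cite{pc}, who developed them further
in~\cite{pc2}. Guarding a step by a change goes back to Lamport's
TLA~\cite{lamport}. At order $0$, the $\ev$ form of
Theorem~\ref{thm:rule} is essentially a formation rule of Merz's
generalized TLA~\cite{merz}. Kaminski~\cite{kaminski} proved that this
logic expresses exactly the stutter-invariant properties definable
without ``until''. Apart from the bounds on depth and size, this is
essentially the case of order $0$ and rank $0$ of
Theorem~\ref{thm:complete}.

Peled and Wilke~\cite{pw} proved that $0$-invariant LTL properties are
expressible without $\nx$, and Etessami~\cite{etessami} shortened
their translation. Other languages for stutter-invariant properties
appear in~\cite{etessami99,dkl}. Ku\v{c}era and Strej\v{c}ek~\cite{ks}
proved that the $n$-invariant LTL properties are those of next depth
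at most $n$. So the existence of a complete syntax for invariance is
known, and the idea of evaluating a formula on a representative comes
from this work. Theorem~\ref{thm:complete} adds a syntax that is
complete at each depth and rank separately, with polynomially many
subformulas.

Ku\v{c}era and Strej\v{c}ek also ask which properties lie in two of
their bounded fragments at once. Theorem~\ref{thm:complete} answers
this when one fragment bounds only the depth and the other only the
next depth. A property has a formula of depth at most $d$, and another
of next depth at most $n$, exactly when it has a formula in $\Ed_n$ of
depth at most $d$. We do not characterize the general intersection of
two fragments that each bound both measures. In
Theorem~\ref{thm:cost}, the exchange of one $\nx$ for one $\U$
follows~\cite{pw,ks}, and~(\ref{eq:period}) is a pumping argument of
the kind developed in~\cite{ks}. The new part is that $\min(d,K)$
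replaces $K$ at order $0$, which gives the exact bound.

The difference between repeating a state once and repeating states
infinitely often is visible in the work of Preugschat and
Wilke~\cite{prw}, who test repetitions in the prefix and in the loop
of a sequence separately. We know of no earlier syntactic
characterization of closure under single repetitions. The device of
making a guessed set of ``until'' operators weak, which we use in
Theorem~\ref{thm:finite}, appears for a different purpose in the work
of Esparza, K\v{r}et\'{\i}nsk\'{y} and Sickert~\cite{eks}.

\section{Summary and Conclusion}\label{conclusion}

The edge theorem of P\u{a}un and Chechik extends from a sufficient
condition to an exact description. At every order of stuttering, edge
formulas express all invariant LTL properties with no loss of depth or
rank. Boolean combinations with formulas $\al\ev G$ give exactly the
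LTL properties closed under single repetitions, at a cost of at most
one level. For stutter-invariant properties, giving up $\nx$ can
double the depth, and never costs more.

These results concern what can be expressed. A closed formula may have
to be rewritten before the rules certify it, and the size bound in
Theorem~\ref{thm:complete} counts shared subformulas once. The
construction in Theorem~\ref{thm:finite} ranges over exponentially
many sets $W$, and we leave open whether polynomially many subformulas
suffice there.

\end{document}
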